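\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rs}{\textsc{sample}}
\newcommand{\alg}{\textsc{likelycount}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\title{\vspace*{-35pt}\textbf{Instance-optimal cardinality estimation\\ from uniform samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
\noindent We give an algorithm that, from independent uniform samples of a set, computes a
$(1\pm\epsilon)$-approximation of its cardinality $n$ with probability $1-\delta$.
Uniformly in $n$ and $\epsilon\le 1/2$, its expected number of samples is within a factor
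$1+O(\log\log\delta^{-1}/\log\delta^{-1})$ of that of any algorithm with the same guarantee,
even one tuned to $n$. We determine the optimal number of samples up to a constant factor in
all regimes, and up to a factor $1+o(1)$ as $\epsilon,\delta\to0$.
\end{abstract}
\vspace*{15pt}

Counting a set that can only be sampled is a classical problem in statistics
\cite{Goodman,Darroch,Samuel} and a basic step in sublinear algorithms \cite{RT,BT,BMP}.
Write $L=\ln(1/\delta)$. Bressan, Peserico and Pretto~\cite{BPP} stop at the $k$-th repeated
sample, with $k\approx 2L/\epsilon^2$. They prove that, with probability $1-\delta$, this gives a
$(1\pm\epsilon)$-approximation within $\min(n,2\lceil\sqrt{kn}\rceil)+k$ samples.
For constant $\delta$, Beretta and T\v{e}tek~\cite{BT} show that
$\Omega(\min(n,\sqrt n/\epsilon))$ samples are needed. At the other extreme, order $n\ln n$ samples
determine $n$ exactly (see \cite{DR} and \cite{MK}).
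This note gives one algorithm that is optimal across the whole range and at each individual $n$
(Theorem~\ref{thm:opt}), and computes the number of samples it takes
(Theorems~\ref{thm:alg} and~\ref{thm:formula}). As $\epsilon,\delta\to0$, that number is below the
bound of \cite{BPP} by a factor of at least $\sqrt2-o(1)$, and by an unbounded factor when
$k/n\to\infty$. For fixed $\delta$ we prove optimality only up to a constant factor.

Our stopping rule is a generalized likelihood ratio rule of the kind studied by Garivier and
Kaufmann~\cite{GK}. We borrow the change of measure used there and the mixtures of
Robbins~\cite{Robbins}. The optimality results of \cite{GK,DK} let $\delta\to0$ on a fixed instance;
in our problem that limit describes only runs that see the entire set. The new point is
uniformity in $n$ and $\epsilon$, which rests on a threshold that does not grow with time.

\section{Estimating set cardinality via likelihood ratios}
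Let $V$ have $n\ge1$ elements, and let each call to \rs($V$) return a fresh uniform element of $V$.
Throughout, $0<\epsilon\le1/2$ and $0<\delta\le1/3$, and hidden constants are absolute.
An estimate $\hat n$ is \emph{accurate} if $(1-\epsilon)n\le\hat n\le(1+\epsilon)n$.
For integers $d\ge1$ and reals $x\ge0$ let
\[
\Gamma=\ln\frac{1+\epsilon}{1-\epsilon},\qquad d^+=\lfloor e^\Gamma d\rfloor+1,\qquad
\Gamma_d=\ln\frac{d^+}{d},\qquad \psi(x)=e^x-1-x .
\]
Thus $n^+$ is the least cardinality above $n$ that shares no accurate estimate with $n$.
The function $\psi$ appears in Darroch's variance formula for the maximum likelihood
estimator~\cite{Darroch}. The optimal number of samples will turn out to be
\begin{equation}\label{eq:T}
T=n\,\psi^{-1}\Big(\frac{8L}{n\Gamma_n^2}\Big)+\frac{L}{\Gamma_n}
=\Theta\bigg(n\ln\Big(1+\frac1{\bar\epsilon}\sqrt{\frac Ln}\,\Big)+\frac L{\bar\epsilon}\bigg),
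\qquad \bar\epsilon=\max\Big(\epsilon,\frac1n\Big).
\end{equation}
After $t$ samples, $d$ of them distinct, the \emph{likelihood} of a real $m>0$ is
\[
\ell_{t,d}(m)=m^{-t}\prod_{i=0}^{d-1}(m-i)\quad\text{if }m\ge d,\qquad \ell_{t,d}(m)=0\quad\text{otherwise.}
\]
The algorithm stops as soon as a single estimate is accurate for all plausible cardinalities.

\renewcommand{\thealgorithm}{}
\begin{algorithm}[h!]
\caption{\alg($V,\epsilon,\delta$)}
\begin{algorithmic}[1]
\State $S\gets\emptyset$, \ $t\gets0$ \Comment{distinct elements; number of samples}
\State $\lambda\gets$ the root $\lambda>1$ of $14\lambda e^{-\lambda}=\delta$ \Comment{$\lambda>5$ and $\lambda=L+\ln L+O(1)$}
\Loop
\State $S\gets S\cup\{\rs(V)\}$, \ $t\gets t+1$
\If{$t>|S|$}
\State $C\gets\{m\in\mathbb N:\ \ell_{t,|S|}(m)>e^{-\lambda}\max_{m'\in\mathbb N}\ell_{t,|S|}(m')\}$ \Comment{plausible values}
\State $a\gets\min C$, \ $b\gets\max C$
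\If{$b\le e^\Gamma a$} \textbf{return} $\sqrt{(1-\epsilon^2)ab}$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
With probability at least $1-\delta$, \alg$(V,\epsilon,\delta)$ returns an accurate estimate and takes
$O(T)$ samples. It never takes more than $O(n\ln(2/\bar\epsilon)+L/\bar\epsilon)$ samples.
\end{theorem}
\begin{proof}
Let $\tau$ be the number of samples taken, and imagine that sampling continues forever.
Let $D_t$ be the number of distinct elements among the first $t$ samples, $(\F_t)$ the natural
filtration, and $\ell_t=\ell_{t,D_t}$. Suppose $D_t=d\le m$, and put $p=d/n$ and $q=d/m$.
With probability $p$ the next sample is a repeat, and $\ell_t(m)/\ell_t(n)$ is multiplied by $q/p$.
Otherwise the ratio is multiplied by $(1-q)/(1-p)$, or by $0$ if $m<d+1$.
So for every real $m>0$ it is a nonnegative supermartingale starting at $1$, and the following applies.
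\begin{theorem}[Ville \cite{Ville}]\label{thm:ville}
If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\Pr[Z_t\ge u\text{ for some }t]\le1/u$
for all $u>0$.
\end{theorem}

\step{The shape of the likelihood.}
Fix $t\ge d\ge1$, and write $\ell=\ell_{t,d}$ and $f(v)=\ln\ell(e^v)$ for $v\ge\ln d$. With $m=e^v$,
\[
f'(v)=\sum_{i<d}\frac m{m-i}-t,\qquad -f''(v)=I_d(m):=\sum_{i<d}\frac{im}{(m-i)^2}.
\]
Hence $f$ is concave and $I_d$ is nonincreasing. The integral of the increasing function
$s\mapsto sm/(m-s)^2$ over $[0,m(1-e^{-x})]$ equals $m\psi(x)$. So for $m\ge d$,
\begin{equation}\label{eq:I}
I_d(m)\ge m\psi(x)\ \text{ if }d-1\ge m(1-e^{-x}),\qquad
I_d(m)\le m\psi(x)\ \text{ if }d\le m(1-e^{-x}).
\end{equation}
If $t=d$ then $f'\ge0$. If $t>d$ then $f$ tends to $-\infty$ and has a unique maximizer $\hat v$.
In that case let $F=f(\hat v)$, and let $W(u)$ be the length of the interval $\{v:f(v)>F-u\}$.

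\begin{lemma}\label{lem:stop}
Let $d=D_t\ge1$. Then $\tau\le t$ if either
\emph{(a)} $t\ge d+d^+\ln(1+1/\Gamma_d)+\lambda/\Gamma_d$, or
\emph{(b)} $t>d$ and $W(\lambda+1)\le\Gamma$.
\end{lemma}
\noindent For (a), put $h=d^+-d$. We have $h\le d^+\Gamma_d$ and $d^+/h\le1+1/\Gamma_d$, so
\[
\ln\frac{\ell(d)}{\ell(d^+)}=t\Gamma_d-\ln\binom{d^+}{d}\ge t\Gamma_d-d\,\Gamma_d-h\ln\frac{d^+}h\ge\lambda .
\]
By concavity $C\subseteq[d,d^+-1]$, and the algorithm stops.
For (b), the second derivative of $m\mapsto\ln\ell(m)$ is $t/m^2-\sum_{i<d}(m-i)^{-2}>-2$ on $[d,\infty)$.
Either $e^{\hat v}=d$ or the first derivative vanishes at $e^{\hat v}$. In both cases the integer
nearest to $e^{\hat v}$ has log-likelihood at least $F-1/4$. Hence $\ln(b/a)\le W(\lambda+1)\le\Gamma$.

Let $G=\max(\Gamma,\ln(1+1/n))$. Then $G\le\Gamma_n\le\Gamma+\ln(1+1/n)\le2G$, and $\Gamma_d\ge G$ for all
$d\le n$. Lemma~\ref{lem:stop}(a) shows that we always have
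\begin{equation}\label{eq:det}
\tau\le n+1+n^+\ln(1+1/G)+\lambda/G ,
\end{equation}
which is the second claim of the theorem.

\step{Accuracy.}
The output is accurate if and only if $|\ln n-\frac12\ln(ab)|\le\Gamma/2$. Suppose it is not, so that
$n\notin[a,b]$. Let $\ell=\ell_\tau$, and let $\hat m\in[a,b]$ be an integer maximizer of $\ell$.
Let $m_0=b+1$ if $n>b$, and $m_0=a-1$ if $n<a$. Put $\Delta=|\ln(n/\hat m)|$ and
$\Delta_0=|\ln(m_0/\hat m)|\le\Delta$. Define $\phi(s)=\ln(\ell(ne^{\pm s})/\ell(n))$, with the sign
that points from $n$ to $\hat m$. This function is concave, $\phi(0)=0$, and
$\phi(\Delta)-\phi(\Delta-\Delta_0)\ge\lambda$. Therefore
\begin{equation}\label{eq:phi}
\phi(s)\ge\lambda s/\Delta_0\qquad\text{for }0\le s\le\Delta .
\end{equation}

Suppose first that $a=b$, and let $j=|n-\hat m|$. Then $\Delta/\Delta_0\ge\log_2(1+j)$.
Indeed, for $n<\hat m$ we have $\Delta\ge j\Delta_0$. For $n>\hat m$, convexity gives
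$(1+w)^{\log_2(1+j)}\le1+jw$ on $[0,1]$, and we take $w=1/\hat m$.
By \eqref{eq:phi}, $\ell(\hat m)/\ell(n)\ge(1+j)^{\lambda/\ln2}$. By Theorem~\ref{thm:ville} and a union
bound over $\hat m$, this case has probability at most
\[
2\sum_{j\ge1}(1+j)^{-\lambda/\ln2}\le2e^{-\lambda}\sum_{j\ge1}\Big(\frac2{1+j}\Big)^4\le3e^{-\lambda}.
\]

Suppose now that $a<b$. Then $\ln(1+1/a)\le\Gamma$. Since $a/(a-1)\le(1+1/a)^2$ for $a\ge2$, we get
$\Delta_0\le3\Gamma$. Let $s^*$ be the larger of $|\ln(n/a)|$ and $|\ln(n/b)|$.
Then $s^*\ge\Delta$ and $s^*>\Gamma/2$. As $a,b\in C$, we have $\phi(s^*)\ge\phi(\Delta)-\lambda\ge0$.
Put $s_1=\min(\Delta,3\Gamma)$ and $s_2=\min(s^*,3\Gamma)$. Then $\phi\ge0$ on $[0,s_2]$, and
$\phi(s_1)\ge\lambda$ by \eqref{eq:phi}. So on $[0,s_2]$ the function $\phi$ lies above a triangle of
height $\lambda$, and $\int_0^{s_2}e^{\phi}\ge s_2(e^\lambda-1)/\lambda$. Consequently the supermartingale
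\[
Z_t=\frac1{6\Gamma}\int_{-3\Gamma}^{3\Gamma}\frac{\ell_t(ne^s)}{\ell_t(n)}\,ds
\]
satisfies $Z_\tau\ge(e^\lambda-1)/(12\lambda)$. Adding the two cases, the output is inaccurate with
probability at most $3e^{-\lambda}+12\lambda/(e^\lambda-1)\le13\lambda e^{-\lambda}$.

\step{The number of samples.}
The inverse $\psi^{-1}$ is concave, vanishes at $0$, and satisfies $\psi^{-1}(u)\le\sqrt{2u}$ and
$0\le\psi^{-1}(u)-\ln(1+u)\le\ln2$. Define
\[
y=\frac L{n\Gamma_n},\qquad x=\psi^{-1}\Big(\frac{8(\lambda+1)}{n\Gamma^2}\Big),\qquad
\theta=(e^{2\Gamma}-1)(e^x-1).
\]
Since $L>1$ and $\Gamma_n\le\Gamma+1/n$, we have $\Gamma\ge(1-y)\Gamma_n$.
For $y\le1/2$ this gives $\psi(x)=O(y/\Gamma)$. As $e^x-1\le\psi(x)+\sqrt{2\psi(x)}$, it follows that
$\theta=O(\sqrt y)$. Fix an absolute constant $y_0\in(0,1/2]$ such that $y\le y_0$ implies $\theta\le1/2$.

Assume first $y\le y_0$. Using $e^x\psi(x)\le(e^x-1)^2$ and $\theta\ge2\Gamma(e^x-1)$, and treating
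$x\le1$ and $x>1$ separately for the second bound, we get
\begin{equation}\label{eq:theta}
ne^{-x}\ge32(\lambda+1)/\theta^2,\qquad \theta/x=O(\Gamma+\theta).
\end{equation}
Let $M=e^{2\Gamma}n$ and $d^*=\lceil M(1-e^{-x})\rceil+1$. Then
\[
1-d^*/n\ge e^{-x}(1-\theta)-2/n\ge e^{-x}(1-\theta-\theta^2/80)\ge e^{-x-2\theta}.
\]
Let $H$ be the first time at which $D_t=d^*$. Except with probability $e^{-\lambda}$ we have
$\ell_H(e^\Gamma n)<e^\lambda\ell_H(n)$, and we claim that then $\tau\le H$.
At time $H$, \eqref{eq:I} gives $-f''\ge\kappa:=8(\lambda+1)/\Gamma^2$ on $[\ln d^*,\ln M]$.
With $v_1=\ln n+\Gamma$,
\[
\lambda>f(v_1)-f(\ln n)\ge\Gamma f'(v_1)+\kappa\Gamma^2/2 .
\]
So $f'(v_1)<0$, which implies $H>d^*$ and $\hat v<v_1$. Now $f(v)\le F-\kappa(v-\hat v)^2/2$ on
$[\ln d^*,\ln M]$. Hence $W(\lambda+1)\le\Gamma$, and Lemma~\ref{lem:stop}(b) proves the claim.
To bound $H$ we use the following inequality.
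\begin{theorem}[\cite{Janson}, Theorem 2.1]
Let $H$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_i$.
Let $\mu=\E H$ and $p_*=\min_i p_i$. Then $\Pr[H\ge\rho\mu]\le e^{-p_*\mu(\rho-1-\ln\rho)}$ for all $\rho\ge1$.
\end{theorem}
\noindent Here $p_i=1-i/n$ for $0\le i<d^*$. So $\mu\le n\ln\frac n{n-d^*}\le n(x+2\theta)$, and
$\lambda/p_*\le\lambda e^{x+1}\le n\theta^2/11$ by \eqref{eq:theta}.
Take $\rho=1+w+w^2/2$ with $w=\sqrt{2\lambda/(p_*\mu)}$, so that $\ln\rho\le w$.
Except with probability $e^{-\lambda}$,
\[
H\le\mu+\sqrt{\frac{2\lambda\mu}{p_*}}+\frac\lambda{p_*}
\le(1+\theta)\mu+\Big(1+\frac1{2\theta}\Big)\frac\lambda{p_*}\le n\big((1+\theta)x+4\theta\big).
\]
Concavity of $\psi^{-1}$ gives $nx\le(1-y)^{-2}\frac{\lambda+1}{L}T$. Thus, except with probability $2e^{-\lambda}$,
\begin{equation}\label{eq:small}
\tau\le\big(1+O(\Gamma+\sqrt y\,)\big)\,\frac{\lambda+1}L\,T=O(T).
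\end{equation}

For the case $y>y_0$, let $A=\ln(1+1/\Gamma_n)$. Since $T/n=\psi^{-1}(8y/\Gamma_n)+y$,
\begin{equation}\label{eq:large}
|T-n(A+y)|\le n\big(\ln2+|\ln(8y)|\big).
\end{equation}
As $T\ge ny>ny_0$, both $n$ and $n(A+y)$ are $O(T)$, and \eqref{eq:det} gives $\tau=O(T)$.
In either case the total failure probability is at most $(13\lambda+2)e^{-\lambda}\le\delta$.
\end{proof}

\section{Matching every other algorithm at every cardinality}
Fix $n$ and a finite universe $U$ with $|U|\ge7n$. A \emph{competitor} is any randomized algorithm that,
on every nonempty $V\subseteq U$, returns a $(1\pm\epsilon)$-approximation of $|V|$ with probability at
least $1-\delta$. It may depend on $U$, $\epsilon$, $\delta$ and on $n$ itself.
We take $V$ to be a uniformly random $n$-subset of $U$. For algorithms that only test samples for
equality, such as \alg, the choice of $V$ makes no difference.
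We feed the same samples to \alg\ and to the competitor, and call $\tau$ and $\sigma$ the numbers of
samples they take.

\begin{theorem}\label{thm:opt}
There are absolute constants $K,\delta_0>0$ such that, for all $n\ge1$, $\epsilon\le1/2$ and
$\delta\le\delta_0$, every competitor satisfies
\[
\E\tau\le\Big(1+K\frac{\ln L}L\Big)\E\sigma,\qquad\text{and}\qquad
\Pr\Big[\tau>\Big(1+K\frac{z+\ln L}L\Big)\sigma\Big]\le e^{-z}\quad\text{for }2\le z\le\frac L8 .
\]
\end{theorem}
\begin{proof}
The plan is to show that, when the competitor stops, the samples already hold almost as much evidence
as \alg\ requires, and that the rest arrives quickly.

Add the competitor's coins to $\F_0$, and let $\Lambda_t(m)=\ln(\ell_t(n)/\ell_t(m))\in(-\infty,\infty]$.
Write $\Pr_m$ for probabilities when $V$ is a random $m$-subset of $U$.
Under $\Pr_m$, a given sequence of $t$ samples with $d$ distinct elements has probability
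$\ell_{t,d}(m)/\prod_{i<d}(|U|-i)$. So $e^{-\Lambda_t(m)}$ is the likelihood ratio of $\Pr_m$ to $\Pr=\Pr_n$.
The integers for which the competitor's output is accurate form an interval $[\alpha,\beta]$, possibly
empty, with $\beta\le e^\Gamma\alpha$. For every integer $1\le m\le|U|$ and every $w>0$,
\begin{equation}\label{eq:change}
\Pr\big[\sigma<\infty,\ m\notin[\alpha,\beta],\ \Lambda_\sigma(m)\le L-w\big]
\le e^{L-w}\Pr\nolimits_m\big[\sigma<\infty,\ m\notin[\alpha,\beta]\big]\le e^{-w}.
\end{equation}

\step{The rate at which evidence grows.}
Let $m\ne n$ be an integer in $[n/7,7n]$, and let $h=|m-n|$. Define the nondecreasing function
\[
J_m(d)=\frac{d\,h^2}{n^2(\max(m,n)-d)}\quad\text{for }0\le d\le\min(m,n),\qquad
J_m(d)=\infty\quad\text{for }m<d\le n .
\]
\begin{lemma}\label{lem:rate}
\emph{(a)} For all $t\ge0$ and $s\ge1$,
$\E[e^{-\Lambda_{t+s}(m)/2}\mid\F_t]\le\exp(-\Lambda_t(m)/2-sJ_m(D_t)/56)$.
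\emph{(b)} With probability at least $1-e^{-w}$, we have $\Lambda_t(m)\le w+800\,tJ_m(D_t)$ for all $t$.
\end{lemma}
\noindent Let $d=D_t$, $p=d/n$ and $q=d/m$, so that $|p-q|=dh/(mn)$.
If $d>m$, then $\Lambda(m)$ is infinite from time $t$ on. If $d=0$, the next sample does not change it.
Otherwise the next sample multiplies $e^{-\Lambda_t(m)/2}$ by a factor of conditional mean at most
\[
\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\frac{(p-q)^2}8\Big(\frac1{\max(p,q)}+\frac1{1-\min(p,q)}\Big)
\le1-\frac{d\,h^2}{8mn(\max(m,n)-d)} .
\]
This is at most $e^{-J_m(d)/56}$. Since $J_m(D_t)$ never decreases, (a) follows by iteration.

For (b), call $d$ \emph{regular} if $m>n$ or $m-d\ge\min(h,m/2)$. If $D_t=d$ is regular, then
\begin{equation}\label{eq:chi}
\E\big[e^{\Lambda_{t+1}(m)-\Lambda_t(m)}\mid\F_t\big]=1+\frac{d\,h^2}{n^2(m-d)},
\end{equation}
because for $d\ge1$ the left side is $p^2/q+(1-p)^2/(1-q)$.
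For $m>n$ the right side is $1+J_m(d)$. For $m<n$ it is at most $1+13J_m(d)$, since $h\le6m$ gives
$m-d\ge h/12$. So $\exp(\Lambda_t(m)-13\sum_{j<t}J_m(D_j))$, stopped at the first time $t_1$ at which $D_t$
is not regular, is a supermartingale. By Theorem~\ref{thm:ville}, with probability at least $1-e^{-w}$ we have
$\Lambda_t(m)\le w+13tJ_m(D_t)$ for all $t\le t_1$.

It remains to treat $t>t_1$, where $m<n$ and we may assume $D_t\le m$.
Repeats decrease $\Lambda(m)$. A new element found when $i$ elements are known adds at most
$\ln(1+h/(m-i))$, and after $t_1$ we have $1\le m-i\le h$. So the total increase after $t_1$ is at most
$\ln\binom{2h}h\le2h$. On the other hand $t\ge D_t\ge n/14$ and $n-D_t\le2h$, so
$tJ_m(D_t)\ge h/392$. This proves (b).

\step{Reducing to few alternatives.}
Let $\eta=\Gamma/(40(\lambda+2))<1/20$, and consider the grid $\{\lceil e^{j\eta}\rceil:j=0,1,\dots\}$.
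For every integer $m\ge1$, each of $[me^{-\eta},m]$ and $[m,me^\eta]$ contains a grid point.
(For $m\ge2$, take the last $j$ with $e^{j\eta}\le m$ and the first $j$ with $e^{j\eta}>m-1$.)
Consider any integers $1\le\alpha\le n\le\beta\le e^\Gamma\alpha$. Let $g_-$ be the largest grid point below
$\alpha$, and $g_+$ the smallest one above $\beta$. We call $(g_-,g_+)$ a \emph{bracket}.
If $\alpha=1$ we set $g_-=0$, with the convention $\Lambda_t(0)=J_0=\infty$.
Let $\mathcal M$ be the set of all positive members of brackets. Then $\mathcal M\subseteq[n/7,7n]$.
All but two points of $\mathcal M$ lie in $[ne^{-\Gamma},ne^\Gamma]$, so $|\mathcal M|\le2\Gamma/\eta+4=O(L)$.

\begin{lemma}\label{lem:bracket}
If some bracket has $\Lambda_t(g_-)\ge\lambda+2$ and $\Lambda_t(g_+)\ge\lambda+2$, then $\tau\le t$.
\end{lemma}
\noindent Since $\ell_t(g_+)<\ell_t(n)$, we have $t>D_t$. If $g_-=\alpha-1$ and $g_+=\beta+1$, then
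$C\subseteq[\alpha,\beta]$ by concavity, and the algorithm stops.
Otherwise some positive integer $m\le\beta+1$ is off the grid, so $1/(\beta+2)\le\ln(1+1/m)\le\eta$.
Then $\alpha-1\ge\beta/3-1\ge1/(4\eta)$, and concavity gives
\[
W(\lambda+2)\le\ln\frac{g_+}{g_-}\le\Gamma+2\eta+\frac1\beta+\frac1{\alpha-1}\le\Gamma+10\eta .
\]
We now trade one unit of likelihood for this excess width. Let $\Phi(r)=F-f(\hat v+r)$ for $r\ge0$.
Since $I_d$ is nonincreasing, $\Phi'$ is concave. Also $\Phi'(0)\ge0$. Hence $\Phi(r)\ge r\Phi'(r)/2$, which
means that $\Phi(r)/r^2$ is nonincreasing. So the right half-width $R(u)=\Phi^{-1}(u)$ satisfies
$R(u)\le\sqrt{u/(u+1)}\,R(u+1)$.
The left half-width $W(u)-R(u)$ is nondecreasing in $u$, and it is at most $R(u)$. Indeed, either it is zero,
or $f'(\hat v)=0$ and the curvature is at least as large on the left of $\hat v$ as on the right. Therefore
\[
W(u+1)-W(u)\ge\frac{R(u+1)}{2(u+1)}\ge\frac{W(u+1)}{4(u+1)} .
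\]
Taking $u=\lambda+1$ gives $W(\lambda+1)\le\big(1-\frac1{4(\lambda+2)}\big)(\Gamma+10\eta)\le\Gamma$, and
Lemma~\ref{lem:stop}(b) applies.

\step{The bound in probability.}
Let $w=z+\ln(4|\mathcal M|+4)$. For $\delta_0$ small enough, $w\le L/4$.
Let $\mathcal E\in\F_\sigma$ be the event that the competitor returns an accurate estimate and that both
members $g$ of the bracket of its interval $[\alpha,\beta]$ satisfy
\[
\Lambda_\sigma(g)>L-w\qquad\text{and}\qquad J_g(D_\sigma)\ge\frac L{1600\,\sigma}.
\]
Apply \eqref{eq:change} and Lemma~\ref{lem:rate}(b) to every point of $\mathcal M$.
Since $L-2w\ge L/2$, we get $\Pr[\mathcal E]\ge1-\delta-2|\mathcal M|e^{-w}$.
On $\mathcal E$ we also have $3L/4<\Lambda_\sigma(g_+)\le\sigma\ln7$, so $\sigma\ge L/3$.

Put $u=\lambda+2-L+w$ and $s=\lceil10^5(u/2+w)\sigma/L\rceil$. On $\mathcal E$ we have
$s=O((z+\ln L)\sigma/L)$. There, Lemma~\ref{lem:rate}(a) and Markov's inequality give, for $g=g_\pm$,
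\[
\Pr[\Lambda_{\sigma+s}(g)<\lambda+2\mid\F_\sigma]\le\exp\big(u/2-sJ_g(D_\sigma)/56\big)\le e^{-w}.
\]
By Lemma~\ref{lem:bracket}, $\tau\le\sigma+s$ and $\mathcal E$ both hold except with probability
$\delta+(2|\mathcal M|+2)e^{-w}\le e^{-z}$. This is the second claim.

\step{The bound in expectation.}
We first show that for every integer $t_0$,
\begin{equation}\label{eq:second}
\Pr[\sigma\le t_0]\ge1/2\quad\Longrightarrow\quad\E\tau^2=O(t_0^2).
\end{equation}
For $z=2$ we have $\Pr[\mathcal E]\ge5/6$, so $\Pr[\mathcal E,\ \sigma\le t_0]\ge1/3$.
Let $d_0$ be the least $d$ for which some bracket has $J_{g_\pm}(d)\ge L/(1600t_0)$, and fix such a bracket.
Then $\Pr[D_{t_0}\ge d_0]\ge1/3$. Splitting the samples into blocks of length $t_0$ gives
$\Pr[D_{jt_0}<d_0]\le(2/3)^j$. Apply Lemma~\ref{lem:rate}(a) with $t=s=jt_0$, and note that
$\E e^{-\Lambda_t(g)/2}\le1$. Together with Lemma~\ref{lem:bracket}, this yields
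\[
\Pr[\tau>2jt_0]\le(2/3)^j+2\exp\big((\lambda+2)/2-jL/10^5\big).
\]
Since $\lambda=O(L)$, \eqref{eq:second} follows.

We may assume $\E\sigma<\infty$. By Markov's inequality, $t_0=\lfloor2\E\sigma\rfloor$ is allowed in
\eqref{eq:second}. Use the bound in probability with $z=2\ln L$. By Cauchy--Schwarz, the exceptional event
contributes at most $\sqrt{\E\tau^2}/L=O(\E\sigma/L)$ to $\E\tau$. Enlarging $K$ gives the first claim.
\end{proof}

\section{Computing the optimal number of samples}
Finally we show that the quantity $T$ of \eqref{eq:T} is the sample complexity of the problem.

\begin{theorem}\label{thm:formula}
\emph{(i)} For all $n\ge1$, $\epsilon\le1/2$ and $\delta\le1/3$, every competitor takes $\Omega(T)$ samples with
probability at least $1/6$.

\noindent\emph{(ii)} Let $\epsilon,\delta\to0$, with $n$ varying arbitrarily. Then $\tau/T\to1$ in probability and in
mean, and every competitor takes at least $(1-o(1))T$ samples with probability $1-o(1)$.
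If moreover $\epsilon n\to\infty$ or $n^+=n+1$, then Theorem~\ref{thm:alg} holds with $(1+o(1))T$ in place of $O(T)$.
\end{theorem}

\noindent To compare with \cite{BPP}, recall that $k\sim2L/\epsilon^2$ as $\epsilon,\delta\to0$.
Then $T\le n\psi^{-1}(k/n)+o(k)$, while their bound is at least $\max(2\sqrt{kn},k)$.
When $k=o(n)$ we get $T\sim2\sqrt{nL}/\epsilon$. In that range their algorithm in fact stops after about
$\sqrt{2kn}\sim T$ samples, so the factor $\sqrt2$ is slack in their bound, and our contribution is the lower bound.
When $k/n\to\infty$, their algorithm takes at least $k$ samples, whereas $T=o(k)$.
For example, $\epsilon=1/(4n)$ and $n\to\infty$ give $T\sim n\ln(n/\delta)$ against $\Omega(n^2L)$.

\begin{proof}
Let $h=n^+-n$, so that $n\Gamma_n\le h=O(n\Gamma_n)$. The definition of $\Lambda_t$ gives
\begin{equation}\label{eq:plus}
\Lambda_t(n^+)=t\Gamma_n-\sum_{i<D_t}\ln\frac{n^+-i}{n-i}\le t\Gamma_n .
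\end{equation}

\step{Part (i).}
Let $t$ be an integer with $\Pr[\sigma>t]\le1/6$. Consider the event that $\sigma\le t$ and the output is
accurate for $n$. It has probability at least $1/2$ under $\Pr$, and at most $\delta$ under $\Pr_{n^+}$.
The data processing inequality for relative entropy gives
$\E\Lambda_t(n^+)\ge\frac12\ln\frac1{4\delta(1-\delta)}=\Omega(L)$. By \eqref{eq:plus}, $t=\Omega(L/\Gamma_n)$.
Next, $\ell_j(n+1)/\ell_j(n)=(1+1/n)^{-j}(n+1)/(n+1-D_j)$ has mean at most $1$. Hence
$\E[D_j/(n+1-D_j)]\le e^{j/n}-1$. By \eqref{eq:chi} and Jensen's inequality,
\[
\E\Lambda_t(n^+)\le\sum_{j<t}\E J_{n^+}(D_j)\le\frac{h^2}{n^2}\sum_{j<t}(e^{j/n}-1)\le\frac{h^2}n\,\psi(t/n).
\]
So $\psi(t/n)=\Omega(L/(n\Gamma_n^2))$. By concavity of $\psi^{-1}$, the two bounds on $t$ give $t=\Omega(T)$.

\step{Part (ii).}
It suffices to prove that $\tau/T\to1$ in probability, together with the last sentence of the theorem.
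Indeed, \eqref{eq:second} with \alg\ as its own competitor gives $\E\tau^2=O(T^2)$, and hence convergence in mean.
Theorem~\ref{thm:opt} with $z=\ln L$ then transfers the lower bound to all competitors.
We keep the notation $x,y,\theta,A$ of Section~1. By passing to subsequences, we may assume that $n$, $h$ and $y$
have limits in $[0,\infty]$. Note that $\lambda\sim L$.

\step{The case $y\to0$.}
Here $n\Gamma\to\infty$, $\Gamma\sim\Gamma_n$ and $\theta\to0$. The upper bound is \eqref{eq:small}.
For the lower bound, let $x_0=\psi^{-1}(8y/\Gamma_n)\le x$. Since $x_0\ge\ln(1+8y/\Gamma_n)$, we have $y=o(x_0)$ and
$T\sim nx_0$. Fix $\zeta\in(0,1)$, and put $\xi=(1-\zeta)x_0$ and $m'=ne^{-2\Gamma}$.
By convexity, $n\psi(\xi)\le(1-\zeta)8L/\Gamma^2$.

Suppose that \alg\ stops with an accurate output and with $D_\tau\le m'(1-e^{-\xi})$.
Then $a\ge ne^{-\Gamma}$, so eventually $a-1\ge m'>D_\tau$.
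The interval $[\ln(a-1),\ln(b+1)]$ has length at most $(1+o(1))\Gamma$. It contains $\hat v$ in its interior, and
$f\le F-\lambda$ at both of its ends. By \eqref{eq:I}, $-f''\le(1-\zeta)8L/\Gamma^2$ on it.
Taylor's formula at the end nearer to $\hat v$ gives $\lambda\le(1-\zeta+o(1))L$, a contradiction.
So with probability at least $1-\delta$ we have $\tau\ge H'$, where $H'$ is the first time at which
$D_t=d_1:=\lceil m'(1-e^{-\xi})\rceil$.

Since $1-m'/(n+1)=O(\Gamma)$, the mean $\mu$ of $H'$ satisfies
\[
\mu\ge n\ln\frac{n+1}{n+1-d_1}\ge n\big(\xi-O(\Gamma(e^\xi-1))\big)=(1-o(1))\,n\xi .
\]
The last step uses $\Gamma(e^\xi-1)/\xi\le\theta/x\to0$, from \eqref{eq:theta}.
The geometric summands of $H'$ have success probabilities at least $e^{-\xi}$, so its variance is at most
$\mu e^\xi$. Moreover $n\xi e^{-\xi}\to\infty$. This follows from $T\to\infty$ when $\xi\le1$, and from
\eqref{eq:theta} when $\xi>1$. By Chebyshev's inequality, $\tau\ge(1-\zeta-o(1))T$ with probability $1-o(1)$.
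Since $\zeta$ is arbitrary, this case is complete.

\step{The case $\lim y>0$.}
Either $n\to\infty$ and $A\to\infty$, or $n$ is bounded and $y\to\infty$. In both cases $A+y\to\infty$, and
\eqref{eq:large} gives $T\sim n(A+y)$. Also $n^+A\le nA+o(T)$.
If $h\to\infty$ or $h=1$, then $G\sim\Gamma_n$, and \eqref{eq:det} gives $\tau\le(1+o(1))T$ with certainty.
Together with \eqref{eq:small}, this proves the last sentence of the theorem.
If $h$ is bounded, then $y\ge L/h$ and $\ln n\le A+\ln h$. Except with probability $e^{-\sqrt L}$, all of $V$ is seen
within $\lceil n\ln n+n\sqrt L\,\rceil\le(1+o(1))T$ samples. Lemma~\ref{lem:stop}(a) with $d=n$ then gives
$\tau\le(1+o(1))T$.

For the lower bound, apply \eqref{eq:change} and Lemma~\ref{lem:rate}(b) with $m=n^+$, $w=\sqrt L$, and \alg\ as the
competitor. With probability $1-o(1)$,
\[
L-\sqrt L<\Lambda_\tau(n^+)\le\sqrt L+\frac{800\,\tau h^2}{n(n^+-D_\tau)}\qquad\text{and}\qquad\tau\le2n(A+y).
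\]
Since $L=\Theta(yh)$ and $y$ is bounded away from $0$, this forces $n^+-D_\tau=O(h(1+A))$.
(In this case only, hidden constants may depend on $\lim y$.) As $n^+/h\ge e^A/2$, it follows that
\[
\sum_{i<D_\tau}\ln\frac{n^+-i}{n-i}\ge\sum_{i<D_\tau}\frac h{n^+-i}\ge h\ln\frac{n^++1}{n^++1-D_\tau}
\ge h\big(A-O(\ln(2+A))\big).
\]
The left side is nonnegative and $h\ge n\Gamma_n$, so the bound also holds with $n\Gamma_n$ in place of $h$.
Substituting into \eqref{eq:plus} gives
\[
\tau\ge\frac{L-\sqrt L}{\Gamma_n}+n\big(A-O(\ln(2+A))\big)=(1-o(1))\,T .\qedhere
\]
\end{proof}

\end{document}
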